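# Exact Minimax Risk of Learning From Arbitrary Imperfect Instructors

Claude

*Autonomous unpublished manuscript*

***Abstract*— A new sensor is to learn its state-conditioned measurement densities from labels supplied by imperfect sensors. Virani, Phoha, and Ray bounded the uniform bias of one recursive estimator for an instructor with an invertible confusion matrix. This paper determines the smallest achievable expected uniform error, bias and fluctuation together, for arbitrary instructors with known statistics. The answer is the value of a convex program with one information constraint for each spatial scale. It is correct within constant factors for every sample size, and these factors do not depend on the instructors, the prior, or the number of states. For a bounded number of states, it is asymptotically exact whenever the measurement model can be learned at all, even if the instructors degenerate as the sample grows. A recursive linear estimator attains it. An example shows that the classical optimal recovery formula, which has only one constraint, fails in this generality.**

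***Index Terms*— Exact minimax risk, kernel density estimation, label noise, optimal recovery, sequential learning.**

## I. Introduction

A sensor that joins a network needs a measurement model, namely the density $p_i$ of its observation in each state $i$ of the monitored system. When true states are unavailable, the sensors already in place can act as instructors and supply estimated labels. Virani, Phoha, and Ray [1] proposed to estimate the densities conditioned on these labels and then undo the label noise by matrix inversion. Their main theorem [1, Th. 7] states that

$$\sup_y|p_i(y)-Ep_i^t(y)|=O\Big(\sum_j|\beta_{ij}|\,(n_j^t)^{-\gamma r}\Big).$$

Here $[\beta_{ij}]$ is the inverse matrix, $n_j^t$ counts label $j$, $r$ is the smoothness, and $\gamma$ is the bandwidth exponent. This bound requires invertibility, leaves out the random part of the error, and does not say whether another method could do better. The aim here is to replace it by a two-sided result for the whole error that holds for all instructors.

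### A. Motivation

Consider a surveillance network in which some targets are rare and others are nearly indistinguishable to the existing sensors. The matrix to be inverted then has singular values of very different sizes, and some are small relative to the available data. An analysis that fixes the instructors and lets the sample grow hides this difficulty in a constant. In fact, different combinations of the densities must then be smoothed at different bandwidths, and the errors at these bandwidths interact.

### B. Prior Work

The estimator of [1] combines recursive kernel estimation [2] with a linear correction of the kind used for noisy classification [3]. Statistically, the model is a mixture with known, varying weights. Maiboroda and Sugakova [4] estimate the components of such mixtures by inverting a Gram matrix, and Yu *et al.* [5] use a smoothed likelihood. Autin and Pouet [6] allow ill-conditioned weights and obtain rates of testing in terms of a smallest eigenvalue. For unknown weights, Fan *et al.* [7] have recently obtained minimax rates for demixing under integrated squared error. Abraham *et al.* [8] study nearly degenerate two-state hidden Markov models and show that one density can help to estimate the other. These works do not give the exact minimax risk in the uniform norm.

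For direct observations, that risk was found by Korostelev [9] for regression, by Donoho [10] for white noise, and by Korostelev and Nussbaum [11] for a density. These are the closest earlier results, and [11] corresponds to a perfect instructor. In each of them, the constant solves an optimal recovery problem with one quadratic constraint. Juditsky and Nemirovski [12] give nonasymptotic near-optimality for a single linear functional, such as the value of a density at one point.

The duality between kernels and perturbations used below follows [10] and [12], and the use of many bumps with independent signs follows [9]–[11]. Scale-dependent noise thresholds appear in Dümbgen and Spokoiny [13]. Nested entropy constraints on a tree are familiar from Derrida's generalized random energy model [14].

### C. Contributions

Let $R$ be the minimax expected uniform error for $p_i$. Section III defines a quantity $\Psi$ by a multiscale recovery problem, and establishes the following results.

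1) For every sample size and all instructors, invertible or not, $c\Psi\le R\le C\Psi$. The constants depend only on the smoothness class.
2) For a bounded number of states, $R/\Psi\to1$ along every sequence of networks in which the measurement model can be learned consistently. This follows from a nonasymptotic inequality that is uniform over instructors.
3) The upper bounds are attained by a running average, for every smoothness $r>0$ and every dimension.

Section IV evaluates $\Psi$ in examples and exhibits a transition at which the single-constraint formula ceases to hold.

## II. Learning Problem Formulation

The state $X\in\{1,\dots,L\}$ has prior probabilities $w_j>0$. The reports of the $M$ instructors are collected in one random element $Z$. The reports may be labels, abstentions, or soft scores, and the instructors may depend on one another. The new sensor observes $Y\in\mathbb R^d$, with density $p_j$ in state $j$. Write $p=(p_1,\dots,p_L)^{\mathrm T}$.

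*Assumption 1:* The pairs $(Z^t,Y^t)$, $1\le t\le n$, are independent copies of $(Z,Y)$. The variables $Y$ and $Z$ are independent given $X$, and the law of $(X,Z)$ is known.

For $r>0$, put $\ell=\lceil r\rceil-1$, $\alpha=r-\ell$, and

$$[f]=\sup_{x\ne x'}\frac{\|D^\ell f(x)-D^\ell f(x')\|}{|x-x'|^\alpha},$$

where derivatives carry the operator norm. For vector functions, $[g]=\max_j[g_j]$. Throughout, a *polynomial* has degree at most $\ell$.

*Assumption 2:* Each $p_j$ belongs to the class $\mathcal F$ of densities $f$ on $\mathbb R^d$ with $[f]\le\Lambda$ and $f\le B$. The bound $B$ is tight, that is, $B=\sup_{f\in\mathcal F}\|f\|_\infty$.

Tightness can always be arranged by lowering $B$. Hölder densities are uniformly bounded, so the class with no separate height restriction is included. For a fixed state $i$, the object of study is

$$R=\inf_{\hat p}\ \sup_{p\in\mathcal F^L}E\sup_{y\in\mathbb R^d}|\hat p(y)-p_i(y)|,$$

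where the infimum runs over all estimators.

Positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $(r,d,\Lambda,B)$. Subscripts show any further dependence. The parameter $\epsilon>0$ is always sufficiently small.

## III. Technical Approach

This section defines $\Psi$, constructs the estimator, and then proves matching bounds.

### A. Relation Between Labels and Densities

Let $\pi_j(z)=P(X=j\mid Z=z)$ and $\Gamma=E[\pi(Z)\pi(Z)^{\mathrm T}]$. Let $\nu$ be the product of the law of $Z$ and Lebesgue measure. The pair $(Z,Y)$ has density $\pi(z)^{\mathrm T}p(y)\le B$ with respect to $\nu$. Norms and inner products of functions of $(z,x)$ refer to $\nu$.

For a perturbation $g:\mathbb R^d\to\mathbb R^L$, define

$$\|g\|_*^2=\frac nB\int g^{\mathrm T}\Gamma g\,dx,\qquad I_g(s)=\big\|g\,\mathbf 1_{\{e^{-s}<|x|<1\}}\big\|_*^2 .$$

Call $g$ *admissible* if $[g]\le\Lambda$, $g(x)=0$ for $|x|\ge1$, and

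$$I_g(s)\le2ds\quad\text{for every }s\ge0. \tag{1}$$

At resolution $e^{-s}$ there are about $e^{ds}$ locations, and $2ds$ is the largest squared signal-to-noise ratio that noise can imitate at one of them. Set

$$\Psi=\sup\{g_i(0):g\text{ admissible}\},\qquad \Psi_0=\max\{v_i:\|v\|_\infty\le1,\ nv^{\mathrm T}\Gamma v\le1\}. \tag{2}$$

The quantity $\Psi_0$ is a parametric counterpart of $\Psi$ and will appear as a remainder. These quantities satisfy

$$n^{-1/2}\le\Psi_0\le C\Psi,\qquad \Psi\le C. \tag{3}$$

The first inequality follows by taking $v=e_i/\sqrt n$, where $e_i$ is the $i$th unit vector. For the second, take $g=cv\phi_0$, where $\phi_0$ is a fixed smooth function supported in $|x|\le1/e$ with $\phi_0(0)=1$. The last holds because Taylor's formula gives $\|g\|_\infty\le C$ for admissible $g$.

### B. Recursive Density Estimation

Let $\mathcal K$ be the vector space of measurable kernels $k(z,x)$ that are continuously differentiable in $x$, vanish for $x$ outside a bounded set, and have $k$ and $\nabla k$ bounded. The estimator is updated by

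$$\hat p^{\,t}(y)=\frac{t-1}{t}\,\hat p^{\,t-1}(y)+\frac1t\,k(Z^t,Y^t-y). \tag{4}$$

Both the weight and the shape of the kernel may depend on the reports.

Put $\xi_k=\hat p^{\,n}-E\hat p^{\,n}$ and $\mathcal N(k)=\sup_pE\|\xi_k\|_\infty$. This is a seminorm on $\mathcal K$. The symmetric set $\mathcal G=\{g:[g]\le\Lambda,\ \|g\|_\infty\le B\}$ contains every translate of every $p\in\mathcal F^L$. Hence the worst-case risk of $\hat p^{\,n}$ is at most

$$\mathcal U(k)=\max_{g\in\mathcal G}\{g_i(0)-\langle k,\pi^{\mathrm T}g\rangle\}+\mathcal N(k). \tag{5}$$

The kernel is chosen to minimize this convex criterion to within $\Psi_0$. The choice involves only known quantities. Remark 9 removes the dependence on a fixed horizon $n$.

### C. Analysis

The analysis needs a way to split a function into scales with almost no increase of its seminorm. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $N=1/\epsilon$ and

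$$\chi_s(x)=\vartheta\big((\log(1/|x|)-s)/N\big).$$

Thus $\chi_s=1$ for $|x|\le e^{-s-N}$, and $\chi_s=0$ for $|x|\ge e^{-s}$. Given $g$, let $P_s$ be its coordinatewise least-squares polynomial on the shell $e^{-s-N-1}<|x|<e^{-s-N}$. Define

$$H_sg=\chi_s(g-P_s),\qquad W_g(s)=I_g(s+N+1)-I_g(s).$$

*Lemma 3 (Separation of Scales):* Let $[g]<\infty$ and $s\ge0$.

1) Both $[H_sg]$ and $[g-H_sg]$ are at most $(1+O(\epsilon))[g]$. Also, $\|H_sg\|_\infty\le C[g]e^{-rs}$, and in particular $\|g(0)-P_s(0)\|_\infty\le C[g]e^{-rs}$.
2) One has $\|\chi_sP_s\|_*^2\le C_\epsilon W_g(s)$ and $nP_s(0)^{\mathrm T}\Gamma P_s(0)\le C_\epsilon e^{ds}W_g(s)$.
3) For $s'\ge s+N$, the function
$$g^{s,s'}=H_sg-H_{s'}g=(\chi_s-\chi_{s'})g-\chi_sP_s+\chi_{s'}P_{s'} \tag{6}$$
has seminorm at most $(1+O(\epsilon))[g]$. It vanishes for $|x|\ge e^{-s}$ and equals $P_{s'}-P_s$ for $|x|\le e^{-s'-N}$.
4) One has $\limsup_{t\to-\infty}[\chi_tg]\le(1+O(\epsilon))[g]$.

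*Proof:* See the Appendix. ∎

If $[g]$ and $\|g\|_\infty$ are at most $C$, then parts 1 and 2 and the definition of $\Psi_0$ give

$$|P_{s,i}(0)|\le C_\epsilon\big(1+e^{ds}W_g(s)\big)^{1/2}\Psi_0. \tag{7}$$

The next lemma controls the fluctuation on all of $\mathbb R^d$, with constants free of the instructors.

*Lemma 4 (Fluctuation):* Let $k\in\mathcal K$ and $0<\rho\le1$. Suppose that $\|k\|_b\le a_b$ and $\|\nabla k\|_b\le a_b/\rho$ for $b=2,\infty$. Then, with $\lambda=d\log(1/\rho)+C_\epsilon$,

$$\mathcal N(k)\le(1+\epsilon)\big\{a_2\sqrt{2B\lambda/n}+a_\infty\lambda/n\big\}.$$

*Proof:* Let $A_\tau$ average the variable $x$ over a centered cube of side $\tau$, where $B\tau^d\le1$. Take a nonzero $u\in\mathcal K$ and $t>0$. With $\varphi(x)=e^{|x|}-1-|x|$, put

$$V=n\int\varphi(tu)\,d\nu,\qquad V(y)=nE\varphi\big(tu(Z,Y-y)\big).$$

Then $V(y)\le BV$ and $\int V(y)\,dy=V$. Independence and convexity give

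$$E\cosh(tn\xi_u(y))-1\le e^{V(y)}-1\le\frac{V(y)}{BV}\,(e^{BV}-1).$$

Since $\xi_{A_\tau u}=A_\tau\xi_u$, Jensen's inequality gives

$$\cosh(tn\|\xi_{A_\tau u}\|_\infty)-1\le\tau^{-d}\int\{\cosh(tn\xi_u(y))-1\}\,dy.$$

Therefore $E\cosh(tn\|\xi_{A_\tau u}\|_\infty)\le e^{BV}/(B\tau^d)$. It follows that $tn\,\mathcal N(A_\tau u)\le\lambda_\tau+BV$, where $\lambda_\tau=\log(2/(B\tau^d))$. Using $\varphi(x)\le x^2/(2(1-|x|))$ for $|x|<1$ and optimizing over $t$, we obtain

$$\mathcal N(A_\tau u)\le\|u\|_2\sqrt{2B\lambda_\tau/n}+\|u\|_\infty\lambda_\tau/n. \tag{8}$$

Now put $\tau_m=2^{-m}\tau$. A cube of side $2\tau_m$ consists of $2^d$ cubes of side $\tau_m$. Hence $(A_{\tau_m}-A_{2\tau_m})k=A_{\tau_m}u_m$, where $u_m$ is $k$ minus an average of translates of $k$, and $\|u_m\|_b\le C\tau_ma_b/\rho$. The series $k=A_\tau k+\sum_{m\ge1}A_{\tau_m}u_m$ converges uniformly, and $\lambda_{\tau_m}\le(1+md)\lambda_\tau$. Applying (8) termwise gives the asserted expression with $\lambda=\lambda_\tau$ and the factor $1+C\tau/\rho$. Take $\tau=c\epsilon\rho$. ∎

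The lower bounds rest on a tree of perturbations, in which each bump carries many finer bumps near its peak.

*Lemma 5 (Nested Perturbations):* For all $n$, $R\ge c\Psi_0$. Moreover, there is $S=S_\epsilon$ with the following property. Let $n\ge S$, and let $0=b_0<a_1<b_1<\dots<a_K<b_K$ have gaps $\Delta_l=a_l-b_{l-1}\ge Sl$. Suppose that $g^l$ vanishes for $|x|\ge e^{-a_l}$, is a polynomial for $|x|\le e^{-b_l}$, and has $[g^l]\le\Lambda$. If

$$\sum_{l\le m}\|g^l\|_*^2\le2d\sum_{l\le m}\Delta_l\qquad(1\le m\le K), \tag{9}$$

then $R\ge(1-O(\epsilon))\sum_l|g_i^l(0)|$.

*Proof:* *Step 1: Background density.* Choose $f\in\mathcal F$ with $f(0)\ge(1-\epsilon)B$, and mix it with a fraction $C\epsilon$ of a wide Gaussian density. Apply $f\mapsto f-H_sf$ with $s$ large, and renormalize. By Lemma 3, the result is a density $f_0$ with $[f_0]\le(1-\epsilon)\Lambda$ and $f_0\le(1-\epsilon)B$. On a ball $\mathcal B_0$, it is a polynomial and is at least $B'+\epsilon B$, where $B'=(1-O(\epsilon))B$.

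Let $v$ attain $\Psi_0$. Let $\phi\ne0$ be smooth and supported in $\mathcal B_0$, with $\int\phi=0$. Fix $\epsilon$ and take $c$ small. The two models $p_j^\pm=f_0\pm cv_j\phi$ then lie in $\mathcal F^L$, and their one-observation $\chi^2$ divergence is at most $Cc^2v^{\mathrm T}\Gamma v\le Cc^2/n$. Le Cam's two-point inequality gives $R\ge c\Psi_0$.

*Step 2: The tree.* In what follows, $S$ is sufficiently large in terms of $\epsilon$, and $\theta_l=e^{-\epsilon Sl}$. For a constant $C_1\ge2$ to be chosen and a point with $|x_l|=3e^{-a_l}/\epsilon$, put

$$\gamma^l(x)=(1-C_1\epsilon)\{g^l(x)-\epsilon^dg^l(\epsilon(x-x_l))\}.$$

The two terms have disjoint supports, both inside the ball of radius $\rho_l=4e^{-a_l}/\epsilon$. Moreover,

$$\int\gamma^l=0,\qquad[\gamma^l]\le(1-\epsilon)\Lambda,\qquad\|\gamma^l\|_\infty\le Ce^{-rSl},$$

and $\|\gamma^l\|_*^2\le(1-C_1\epsilon)^2(1+\epsilon)\|g^l\|_*^2$.

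Choose a maximizer of $|\gamma_i^l|$ on $|x|\le e^{-b_l}/2$. Call the ball of radius $\theta_le^{-b_l}$ around it the *nest* of $\gamma^l$. Change the sign of $\gamma^l$ if necessary. Equivalence of norms on polynomials then gives

$$\gamma_i^l\ge(1-O(\epsilon))|g_i^l(0)|\ \text{ on the nest},\qquad\|\gamma^l\mathbf 1_{\rm nest}\|_*^2\le C\theta_l^d\|\gamma^l\|_*^2. \tag{10}$$

For the second inequality, the equivalence is applied to each coordinate of $\Gamma^{1/2}\gamma^l$.

Regard $\mathcal B_0$ as the nest of level $0$. In every nest of level $l-1$, pack $N_l$ disjoint balls of radius $\rho_l/\theta_l$, and center a translate of $\gamma^l$ in each. Since $\Delta_l\ge Sl$, one can take

$$\log N_l\ge(1-3\epsilon)d\Delta_l. \tag{11}$$

Denote these translates by $\gamma_o$, indexed by the nodes $o$ of the resulting tree. For signs $\varsigma_o=\pm1$, set $p^\varsigma=f_0\mathbf 1+\sum_o\varsigma_o\gamma_o$.

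Add the levels one at a time to check smoothness. Suppose that $|x-x'|\le\rho_l/(2\theta_l)$ and that one of the points lies in a bump of level $l$. Then both lie in its packing ball, where the sum of $f_0$ and the earlier levels is a polynomial. Their Hölder quotient is thus at most $[\gamma^l]$. If neither point lies in such a bump, the quotient is unchanged. For more distant pairs, level $l$ adds at most $C\theta_l^\alpha$. Consequently,

$$[p^\varsigma]\le(1-\epsilon)\Lambda+C\sum_l\theta_l^\alpha\le\Lambda.$$

The total perturbation is supported in $\mathcal B_0$, has integral zero, and has size at most $\epsilon B$. Hence $p^\varsigma\in\mathcal F^L$.

*Step 3: Independent experiments at the nodes.* Draw the signs independently and uniformly, and take a Poisson number of observations with mean $n'=(1+\epsilon)n$. For a node $o$ of level $l$, define $\beta_o(y)$ to be $\epsilon2^{-l}B$ on its nest, $B'$ on the rest of its ball of radius $\rho_l$, and zero elsewhere.

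The balls that contain a given point form a chain, and the point lies in the nest of all but possibly the last. Thus $\sum_o\beta_o\le f_0$. The data are therefore a superposition of independent Poisson processes: one for each node, with intensity

$$n'(\beta_o+\varsigma_o\pi^{\mathrm T}\gamma_o)\,d\nu,$$

and a remainder that does not involve the signs. Reveal these processes separately. Given them, draw a second sign vector $\varsigma'$ from the posterior distribution, independently of $\varsigma$. The pairs $(\varsigma_o,\varsigma_o')$ are independent across nodes.

Call $o$ *open* if $(\varsigma_o,\varsigma'_o)=(1,-1)$, and let $q_l$ be the probability of this event at level $l$. The function $\zeta=\pi^{\mathrm T}\gamma_o/\beta_o$ satisfies $|\zeta|\le\epsilon$ and $\int\zeta\beta_o\,d\nu=0$. By (10),

$$J_l:=n'\int\zeta^2\beta_o\,d\nu\le(1+\epsilon)\Big(\frac B{B'}+\frac{C2^l\theta_l^d}{\epsilon}\Big)\|\gamma^l\|_*^2\le(1+O(\epsilon))\|\gamma^l\|_*^2.$$

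Let $E_0$ refer to the intensity $n'\beta_o\,d\nu$. The likelihood ratios of the two signs are $L_\pm=\prod(1\pm\zeta)$, with the product taken over the points of the process. We have $\log(1\pm\zeta)\ge\pm\zeta-(\frac12+\epsilon)\zeta^2$ and $E_0(\sum\zeta)^2=E_0\sum\zeta^2=J_l$. Jensen's inequality now gives

$$q_l=E_0\frac{L_+L_-}{2(L_++L_-)}\ge\tfrac14E_0\min(L_+,L_-)\ge\tfrac14e^{-\sqrt{J_l}-(1/2+\epsilon)J_l}.$$

In particular, $\log q_l\ge-(\frac12+2\epsilon)J_l-C_\epsilon$. Choose $C_1$ large, independently of $\epsilon$, and then $S$ large. By (9) and (11),

$$Q_m:=\prod_{l\le m}N_lq_l\ge e^{\epsilon Sm}\qquad(1\le m\le K).$$

*Step 4: An open path.* Let $\Xi$ count the paths from level $1$ to level $K$ whose nodes are all open. Grouping pairs of paths by the number of nodes they share gives

$$E\,\Xi^2/(E\,\Xi)^2\le1+\sum_mQ_m^{-1}\le1+\epsilon.$$

An open path thus exists with probability at least $1-\epsilon$. At a point of its last nest, (10) gives

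$$p_i^\varsigma-p_i^{\varsigma'}\ge2(1-O(\epsilon))\sum_l|g_i^l(0)|.$$

The event $\mathcal A$ that there are at least $n$ observations has probability at least $1-\epsilon$. On $\mathcal A$, apply any estimator $\hat p$ to $n$ randomly selected observations. Since $\varsigma$ and $\varsigma'$ are exchangeable given the data, the worst-case risk of $\hat p$ is at least

$$E\big[\mathbf 1_{\mathcal A}\|\hat p-p_i^\varsigma\|_\infty\big]\ge\tfrac12E\big[\mathbf 1_{\mathcal A}\|p_i^\varsigma-p_i^{\varsigma'}\|_\infty\big].$$

This proves the lemma. ∎

Only the gaps between scales appear on the right of (9). For an exact bound, these gaps must fill almost the whole range of $s$. The next lemma shows that only $L$ clusters of scales matter. Let $\mu_k$ and $u_k$ be the eigenvalues and orthonormal eigenvectors of $\Gamma$, and put

$$h_k=\Big(\frac{\log(e+n\mu_k)}{1+n\mu_k}\Big)^{1/(2r+d)},\qquad\sigma_k=\log\frac1{h_k},\qquad\Phi=\sum_{k=1}^L|u_{ki}|\,h_k^r. \tag{12}$$

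*Lemma 6 (Active Scales):* One has $c_L\Phi\le\Psi\le C_L\Phi$. For admissible $g$ and $0\le s\le s'\le s+1$,

$$|P_{s',i}(0)-P_{s,i}(0)|\le C_{\epsilon,L}\sum_k|u_{ki}|\,h_k^r\,e^{-c|s-\sigma_k|}. \tag{13}$$

*Proof:* Note that $\sigma_k\ge0$ and that $(1+n\mu_k)h_k^{2r+d}$ lies between constant multiples of $1+\sigma_k$. Hence $\pm cu_kh_k^r\phi_0(\cdot/h_k)$ is admissible, which gives $\Phi\le CL\Psi$.

Put $v=P_{s'}(0)-P_s(0)$. Lemma 3 and (1) give $\|v\|_\infty\le Ce^{-rs}$ and $nv^{\mathrm T}\Gamma v\le C_\epsilon e^{ds}(1+s)$. For $s\ge\sigma_k$, the first bound yields $|u_k^{\mathrm T}v|\le C_Lh_k^re^{-r(s-\sigma_k)}$. For $s<\sigma_k$, the two bounds together yield

$$(u_k^{\mathrm T}v)^2\le C_{\epsilon,L}\frac{e^{ds}(1+\sigma_k)}{1+n\mu_k}\le C_{\epsilon,L}\,h_k^{2r}e^{-d(\sigma_k-s)}.$$

Since $v_i=\sum_ku_{ki}u_k^{\mathrm T}v$, (13) follows. The same argument with $v=P_0(0)$ and $s=0$ gives $|P_{0,i}(0)|\le C_{\epsilon,L}\Phi$. Now fix $\epsilon$, sum (13) over integers $s$, and use $P_s(0)\to g(0)$. This gives $\Psi\le C_L\Phi$. ∎

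*Theorem 7 (Main Result):* Under Assumptions 1 and 2, the following statements hold for every $n$, every $L$, every prior, and all instructors.

1) The estimator (4) satisfies
$$R\le\sup_pE\|\hat p^{\,n}-p_i\|_\infty\le(1+\epsilon)\Psi+C_\epsilon\Psi_0.$$
2) One has $c\Psi\le R\le C\Psi$.
3) One has $R\ge(1-\epsilon)\Psi-C_{\epsilon,L}\Psi_0$.

No constant depends on $n$, $M$, the prior, or the instructors. Only the constant in part 3 depends on $L$.

*Proof:* It suffices to prove parts 1 and 3 with $O(\epsilon)$ in place of $\epsilon$.

*Part 1.* Fan's minimax theorem [15] permits the exchange of an infimum over a convex set and a maximum over a compact convex set. It requires convexity in the first variable, and concavity and continuity in the second. The set $\mathcal G$ is compact under locally uniform convergence, so the theorem applies to (5). By homogeneity in $k$,

$$\inf_k\mathcal U(k)=\max\{g_i(0):g\in\mathcal G,\ \langle k,\pi^{\mathrm T}g\rangle\le\mathcal N(k)\text{ for all }k\in\mathcal K\}. \tag{14}$$

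Fix a function $g$ from the set on the right. We convert it into an admissible function.

Let $A$ be a random $d\times d$ matrix with a smooth density supported in $\|A-I\|\le\epsilon$, and put $\tilde g(x)=Tg(x)=Eg(Ax)$. Then $\tilde g(0)=g(0)$, $\|\tilde g\|_\infty\le B$, and $[\tilde g]\le(1+\epsilon)^r\Lambda$. The adjoint operator has the form

$$T^*u(z,x)=\int u(z,Ax)\,\varpi(A)\,dA,$$

where $\varpi\ge0$ is smooth, is supported in $\|A-I\|\le2\epsilon$, and has integral $1+O(\epsilon)$. Thus $\|T^*u\|_b\le(1+O(\epsilon))\|u\|_b$ for $b=2,\infty$.

For $x\ne0$, write $x+x'=(I+x'x^{\mathrm T}/|x|^2)x$ and change variables in $A$. This transfers derivatives in $x'$ to $\varpi$ and the Jacobian. Hence, for bounded $u$, the function $T^*u$ is smooth away from $x=0$, and

$$|\nabla T^*u(z,x)|\le\frac{C_\epsilon}{|x|}\int_{\|A-I\|\le2\epsilon}|u(z,Ax)|\,dA.$$

If $u$ is also supported in $e^{-s}<|x|<1$, it follows that $T^*u\in\mathcal K$ and $\|\nabla T^*u\|_b\le C_\epsilon e^s\|u\|_b$.

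Put $G=\pi^{\mathrm T}\tilde g$. Let $u$ equal $G$ on a measurable subset of $\{(z,x):e^{-s}<|x|<1\}$ and zero elsewhere. Then

$$\|u\|_2^2=\langle T^*u,\pi^{\mathrm T}g\rangle\le\mathcal N(T^*u).$$

Write $U^2=(n/B)\|u\|_2^2$ and $\lambda=ds+C_\epsilon$. Lemma 4 gives $U^2\le(1+O(\epsilon))(U\sqrt{2\lambda}+\lambda\|u\|_\infty/B)$, and therefore

$$U^2\le(1+O(\epsilon))\,2\lambda\,(1+\|u\|_\infty/B). \tag{15}$$

Taking the whole shell shows that $I_{\tilde g}(s)\le Cs+C_\epsilon$.

To obtain the sharp coefficient, call $z$ *exceptional* if $|G(z,x)|>\epsilon B$ for some $|x|<1$. The functions $G(z,\cdot)$ have bounded height and seminorm, so they are equicontinuous. There is thus an $s_\epsilon$ such that every exceptional $z$ satisfies

$$\int_{|x|<1}G(z,x)^2dx\le C_\epsilon\int_{e^{-s_\epsilon}<|x|<1}G(z,x)^2dx.$$

Exceptional reports consequently contribute at most $C_\epsilon I_{\tilde g}(s_\epsilon)\le C_\epsilon$ to any $I_{\tilde g}(s)$. Applying (15) to the other reports gives

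$$I_{\tilde g}(s)\le(1+O(\epsilon))\,2ds+C_\epsilon\qquad(s\ge0). \tag{16}$$

For $D\ge N+1$, (16) and the pigeonhole principle provide $s\in[D,2D]$ with $W_{\tilde g}(s)\le C_\epsilon$. This constant does not depend on $D$. Put $\bar g=H_s\tilde g$. Then $I_{\bar g}(t)=0$ for $t\le s$. For $t>s$, Lemma 3 gives

$$I_{\bar g}(t)^{1/2}\le I_{\tilde g}(t)^{1/2}+C_\epsilon\le(1+O(\epsilon))\sqrt{2dt},$$

once $D$ is large in terms of $\epsilon$. Hence $\bar g/(1+O(\epsilon))$ is admissible. By (7),

$$g_i(0)=\bar g_i(0)+P_{s,i}(0)\le(1+O(\epsilon))\Psi+C_\epsilon\Psi_0,$$

where $P_s$ is fitted to $\tilde g$. Together with (5) and (14), this proves part 1.

*Part 2.* The upper bound follows from part 1 and (3). For both remaining lower bounds, we may assume $n\ge S$. Otherwise, (3) gives $\Psi\le C_\epsilon\Psi_0$, and $R\ge c\Psi_0$ suffices.

Fix $\epsilon$ so that the factor in Lemma 5 is at least $1/2$. Let $g$ be admissible, and put $s_m=2^mD$ for $m\ge0$, with $D=4(S+N+1)$. By Lemma 3 and (1), the piece $g^{s_m,s_{m+1}}$ has squared $*$-norm at most $Cs_m$.

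Keep only the pieces with even $m$, or only those with odd $m$. In either family, the gap preceding piece $m$ is at least $s_m/4$. After multiplication by a small constant, every finite initial part of the family satisfies Lemma 5. Adding the two resulting bounds and telescoping, we obtain

$$CR\ge\sum_m|g_i^{s_m,s_{m+1}}(0)|\ge g_i(0)-|P_{D,i}(0)|\ge g_i(0)-C\Psi_0.$$

Since $R\ge c\Psi_0$, part 2 follows.

*Part 3.* Let $g$ be admissible, and let $D$ be sufficiently large in terms of $\epsilon$ and $L$. The set $\bigcup_k[\sigma_k-3D,\sigma_k+3D]$ has at most $L$ components, of total length at most $6LD$. Discard the components whose left endpoint is below $D^2$. Let $s_0\le D^2+6LD$ be the right endpoint of the last discarded component, or $0$ if there is none.

List the remaining components as $[t_l,t_l']$ in increasing order. By (1) and the pigeonhole principle, there are

$$a_l\in[t_l+D,t_l+2D],\qquad a_l'\in[t_l'-2D,t_l'-D]$$

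with $W_g(a_l)+W_g(a_l')\le C_\epsilon a_l/D$. Put $g^l=g^{a_l,a_l'}$ and $b_l=a_l'+N$. The gaps satisfy $\Delta_1\ge D^2$ and $\Delta_l\ge2D-N\ge SL$. Also,

$$b_m\le\sum_{l\le m}\Delta_l+6LD\le(1+6L/D)\sum_{l\le m}\Delta_l.$$

In (6), the terms $(\chi_{a_l}-\chi_{a_l'})g$ with $l\le m$ have disjoint supports in $e^{-b_m}\le|x|<1$. Lemma 3 therefore gives

$$\Big(\sum_{l\le m}\|g^l\|_*^2\Big)^{1/2}\le\sqrt{2db_m}+C_{\epsilon,L}\sqrt{b_m/D}\le(1+\epsilon)\Big(2d\sum_{l\le m}\Delta_l\Big)^{1/2}.$$

After division by $1+O(\epsilon)$, the pieces satisfy Lemma 5. Hence

$$R\ge(1-O(\epsilon))\sum_l|P_{a_l',i}(0)-P_{a_l,i}(0)|, \tag{17}$$

which is trivially true if no component remains.

The set $[s_0,\infty)\setminus\bigcup_l[a_l,a_l']$ consists of at most $L+1$ intervals, all at distance at least $D$ from every $\sigma_k$. By Lemma 6, the increments of $P_{s,i}(0)$ over these intervals total at most $C_{\epsilon,L}e^{-cD}\Phi\le\epsilon\Psi$. By (7), $|P_{s_0,i}(0)|\le C_{\epsilon,L}\Psi_0$. The sum in (17) is thus at least $g_i(0)-\epsilon\Psi-C_{\epsilon,L}\Psi_0$. Taking the supremum over $g$ completes the proof. ∎

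*Corollary 8 (Exactness Whenever Learning Is Possible):* One has $c_L\Phi\le R\le C_L\Phi$, with $\Phi$ given in closed form by (12). Now let the prior and the instructors vary arbitrarily with $n$, and let $L$ be bounded. The risks of all states tend to zero if and only if $n\min_k\mu_k\to\infty$. In that case, $R/\Psi\to1$ for every state.

*Proof:* The first claim combines Theorem 7 and Lemma 6. It implies the second, because each $u_k$ has a coordinate of size at least $L^{-1/2}$. Finally, if $n\min_k\mu_k\to\infty$, then

$$\Psi_0\le\sum_k|u_{ki}|(n\mu_k)^{-1/2}=o(\Phi),$$

so the remainders in Theorem 7 are negligible. ∎

*Remark 9 (Unknown Horizon):* Replacing $n$ by $n'<n$ multiplies $\Psi$ and $\Psi_0$ by at most $(n/n')^{1/2}$. At each time $t_m=\lceil(1+\epsilon)^m\rceil$, start a copy of (4) designed for $\lceil t_m/\epsilon\rceil$ observations, and always report the latest completed copy. Only $O(\epsilon^{-1}\log\epsilon^{-1})$ copies run at once. At each time $n\ge C_\epsilon$, the reported copy has used $(1-O(\epsilon))n$ observations. At earlier times, report zero and use (3). One sequential procedure thus satisfies part 1 at every time, with $O(\epsilon)$ in place of $\epsilon$.

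## IV. Examples and Discussion

This section evaluates $\Psi$ analytically. Put

$$q=\frac r{2r+d},\qquad\lambda_n=\frac{2d\log n}{2r+d},\qquad h=\Big(\frac{B\lambda_n}n\Big)^{1/(2r+d)},\qquad\psi(n)=h^r.$$

Let $\omega=\sup\{\phi(0):[\phi]\le\Lambda,\ \int\phi^2\le1\}$ be the scalar recovery constant of [10] and [11]. By dilation, the constraint $\int\phi^2\le t$ gives the value $\omega t^q$.

We use the following consequence of Taylor's formula and the Arzelà–Ascoli theorem. A sequence with bounded seminorms and bounded $L^2$ norms on an annulus has a locally uniformly convergent subsequence, and the limit obeys the same seminorm bound.

*Proposition 10 (Fixed Instructors):* Let $\Gamma$ be fixed. If $e_i$ is not in its range, then $R$ is bounded away from zero. Otherwise,

$$\frac R{\psi(n)}\to\Omega:=\sup\Big\{\phi_i(0):[\phi]\le\Lambda,\ \int\phi^{\mathrm T}\Gamma\phi\le1\Big\}.$$

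*Proof:* In the first case, some $v\in\ker\Gamma$ has $v_i>0$, so $\Psi_0$ is bounded away from zero. In the second case, $\Psi_0\le C_\Gamma n^{-1/2}$, and it suffices to evaluate $\Psi$.

For admissible $g$, put $\phi=h^{-r}g(h\,\cdot)$. By (1), the integral of $\phi^{\mathrm T}\Gamma\phi$ over any fixed annulus is at most $1+o(1)$. Subtract from $\phi$ the Taylor polynomial at $0$ of its projection onto $\ker\Gamma$. This changes neither that integral, nor $\phi_i$, nor $[\phi]$. Compactness now gives $\limsup\Psi/h^r\le\Omega$.

Conversely, take a competitor for $\Omega$ and truncate it by part 4 of Lemma 3. After rescaling and multiplication by $1-O(\epsilon)$, it is admissible for large $n$. ∎

The range condition says that the law of $Z$ in state $i$ is not a linear combination of its laws in the other states. It is weaker than the rank condition of [1], which stacks the matrices of the individual instructors. For example, let $L=2^M$ with $M\ge2$. Let instructor $s$ report the $s$th bit of the state, with independent errors of probability below $1/2$. The stacked matrix has rank at most $M+1<L$. The joint confusion matrix is an invertible Kronecker product, so every density can be learned.

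*Remark 11 (Sample Cost Relative to an Oracle):* Suppose that $\Gamma v=e_i$ has a solution with $\|v\|_\infty=v_i=:V$. The Cauchy–Schwarz inequality gives $g^{\mathrm T}\Gamma g\ge g_i^2/V$, with equality for $g=g_iv/V$. Thus $\Psi$ equals its value for a single state and $n/V$ observations, and $\Psi_0\le(V/n)^{1/2}$. For bounded $L$, it follows that $R\sim\omega\psi(n/V)$ whenever $n/V\to\infty$.

An oracle has $V=1/w_i$, so the instructors cost a factor $w_iV$ in sample size. For two equally likely states and one instructor with symmetric error probability $\eta<1/2$, this factor is

$$\tfrac12\big\{1+(1-2\eta)^{-2}\big\}.$$

It is about $1.28$ at $\eta=0.1$, where the comparison of bias bounds in [1] suggests about $3$.

The last example shows that the family of constraints (1) cannot be reduced to one bound on the total information.

*Proposition 12 (Rare State and Weak Instructor):* Fix $0<\theta<1$ and $\kappa>0$. Let $L=2$, $\upsilon=n^{\theta-1}$, and $w_2=\kappa\upsilon^q$. Let the instructor issue two equally likely labels, with $\pi_2=w_2\pm\sqrt\upsilon$. Then, for state $1$,

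$$\frac R{\omega\psi(n)}\to\max_{0\le t\le\theta}\{(1-t)^q+\kappa t^q\}. \tag{18}$$

*Proof:* The model is well defined for large $n$ because $q<1/2$. With $\bar g=w_1g_1+w_2g_2$,

$$g^{\mathrm T}\Gamma g=\bar g^2+\upsilon(g_2-\bar g)^2/w_1^2,\qquad g_1=(\bar g-w_2g_2)/w_1.$$

The smaller eigenvalue of $\Gamma$ is of order $\upsilon$, so $R\sim\Psi$ by Corollary 8. Put $h'=h\upsilon^{-1/(2r+d)}$. Then

$$w_2h'^r=\kappa h^r,\qquad2d\log(1/h)\sim\lambda_n,\qquad2d\log(1/h')\sim\theta\lambda_n.$$

Take any sequence of admissible functions. By (1), $h'^{-r}\bar g(h'\cdot)\to0$ in $L^2$ on every annulus. Along a subsequence, $h^{-r}\bar g(h\,\cdot)\to\phi$ and $-h'^{-r}g_2(h'\cdot)\to\tilde\phi$ locally uniformly, and both limits have seminorm at most $\Lambda$. Fixed annuli at the two scales are eventually disjoint. Applying (1) at each scale gives

$$t:=\int\tilde\phi^2\le\theta,\qquad\int\phi^2\le1-t.$$

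Hence $g_1(0)/h^r\to\phi(0)+\kappa\tilde\phi(0)\le\omega\{(1-t)^q+\kappa t^q\}$.

Conversely, fix $t\le\theta$. By part 4 of Lemma 3, there are compactly supported, nearly extremal $\phi$ and $\tilde\phi$ for these two budgets. Set $\bar g=h^r\phi(\cdot/h)$ and $g_2=-h'^r\tilde\phi(\cdot/h')$, so that $[g]\le(1+o(1))\Lambda$. The information $I_g(s)$ is zero until $e^{-s}$ reaches the support of $g_2$. It is at most $(t+o(1))\lambda_n$ until $e^{-s}$ reaches the support of $\bar g$, and at most $(1+o(1))\lambda_n$ thereafter. Thus $(1-\epsilon)g$ is admissible for large $n$. ∎

A single bound on the total information, as in [10] and [11], would allow all $t\le1$ in (18). This gives a strictly larger, incorrect constant precisely when $\kappa>(\theta/(1-\theta))^{1-q}$. Beyond that threshold, the coarse scale has too few locations for noise to reach the level that the classical formula assigns to it.

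The example also shows the cost of exact inversion. Weights $a(Z)$ that cancel the label noise satisfy $E[a\pi]=e_1$. By the Cauchy–Schwarz inequality,

$$Ea^2\ge(\Gamma^{-1})_{11}=1+\kappa^2\upsilon^{2q-1},$$

which grows as a power of $n$. By (18), the optimal risk stays within a constant factor of the oracle risk.

## V. Summary and Conclusion

The bias bound of [1] for an invertible instructor has been replaced by a characterization of the full minimax risk for arbitrary instructors. The instructors enter this characterization only through the matrix $\Gamma$. The program (2) gives the risk within factors that are uniform over all networks. For a bounded number of states, it gives the exact asymptotic risk whenever the measurement model is learnable.

The following questions are not settled here.

1) *Many States:* The remainder in the exact lower bound depends on $L$. For unrestricted $L$, the risk is determined only within constant factors.
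2) *Unknown Quantities:* The statistics of the instructors and the smoothness class are assumed to be known.
3) *Kernel Design:* The kernel solves an infinite-dimensional convex problem before any data arrive. The cost of solving that problem has not been analyzed.

## Appendix

This appendix proves Lemma 3 by a logarithmic cutoff argument.

*Lemma 13:* Let $\varrho=e^{-s-N}$ with $s\in\mathbb R$. Suppose that a scalar function $u$ satisfies $[u]\le1$ and $\|D^au(x)\|\le C\max(|x|,\varrho)^{r-a}$ for $0\le a\le\ell$. If $\chi$ is $\chi_s$ or $1-\chi_s$, then $[\chi u]\le1+O(\epsilon)$.

*Proof:* The function $\chi$ is constant on $|x|\le\varrho$, and $\|D^a\chi(x)\|\le C\epsilon|x|^{-a}$ for $1\le a\le\ell+1$. Leibniz's rule gives $D^\ell(\chi u)=\chi D^\ell u+F$, where

$$\|F(x)\|\le C\epsilon|x|^\alpha,\qquad\|DF(x)\|\le C\epsilon|x|^{\alpha-1}.$$

Let $|x'|\le|x|$. Use the first bound if $|x-x'|\ge|x|/2$, and the second otherwise. In both cases, $\|F(x)-F(x')\|\le C\epsilon|x-x'|^\alpha$.

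The increment of $\chi D^\ell u$ equals

$$\chi(x)\{D^\ell u(x)-D^\ell u(x')\}+\{\chi(x)-\chi(x')\}D^\ell u(x').$$

The first term has norm at most $|x-x'|^\alpha$. Put $t=\max(|x'|,\varrho)$. Since $\chi$ is radial,

$$|\chi(x)-\chi(x')|\le C\epsilon\log(1+|x-x'|/t)\le C\epsilon(|x-x'|/t)^\alpha.$$

As $\|D^\ell u(x')\|\le Ct^\alpha$, the second term has norm at most $C\epsilon|x-x'|^\alpha$. ∎

*Proof of Lemma 3:* Let $T_0$ be the Taylor polynomial of $g$ at $0$. In each coordinate, $\|D^a(g-T_0)(x)\|\le[g]\,|x|^{r-a}$. The polynomial $P_s-T_0$ is the projection of $g-T_0$ on a shell of radius $\varrho=e^{-s-N}$. Equivalence of norms on polynomials therefore gives

$$\|D^a(g_j-P_{s,j})(x)\|\le C[g]\max(|x|,\varrho)^{r-a}\qquad(0\le a\le\ell).$$

Part 1 follows from this bound, Lemma 13, and the identity $g-H_sg=P_s+(1-\chi_s)(g-P_s)$.

For a scalar polynomial, the squared supremum on $|x|\le e^{-s}$ is at most $C_\epsilon e^{ds}$ times its squared $L^2$ norm on the fitting shell. The projection is an $L^2$ contraction and commutes with multiplication by $\Gamma^{1/2}$. Summing over the coordinates of $\Gamma^{1/2}P_s$ proves part 2, with no dependence on $L$.

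If $s'\ge s+N$, then $H_sg=g-P_s$ on $|x|\le e^{-s'}$. Hence $H_{s'}H_sg=H_{s'}g$, and $g^{s,s'}=H_sg-H_{s'}(H_sg)$. Two applications of part 1 bound its seminorm. The other claims of part 3 follow from (6).

Finally, Lemma 13 bounds $[\chi_t(g-T_0)]$ by $(1+O(\epsilon))[g]$. A monomial of degree $a\le\ell<r$, multiplied by $\chi_t$, has seminorm proportional to $e^{t(r-a)}$. This tends to zero as $t\to-\infty$, which proves part 4. ∎
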